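\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\Rms}{R_{\mathrm{ms}}}
\newcommand{\Rcat}{R_{\mathrm{cat}}}
\newcommand{\cL}{\mathcal{L}}

\title{Multi-Library Coded Caching\\ with Unequal Numbers of Files}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider coded caching with $K$ users, each of whom requests one file from each of several libraries. Sahraei and Gastpar proved that memory-sharing is optimal when the libraries have equal numbers of files, and conjectured that it always meets their concatenation bound. We extend their theorem in two directions, for all file sizes and cache sizes. For every $K$, memory-sharing is optimal if any two libraries have numbers of files that are either equal or differ by a factor of at least $K^2$. For $K\le 2$, it is optimal for arbitrary numbers of files and meets the concatenation bound. For every $K\ge3$ we show that this bound can be loose, so the conjectured equality holds in general if and only if $K\le 2$. Finally, for every $K\ge5$ we exhibit two libraries and a cache size for which a linear code across the libraries is optimal and strictly outperforms all memory-sharing strategies with linear placement.
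\end{abstract}

\section{Introduction}
A content delivery network can relieve its peak hours by filling the memories of its users in advance. Maddah-Ali and Niesen \cite{mn} showed that this is much more effective when the stored content is designed so that one broadcast serves several users. In practice the same memories hold content from several providers, whose catalogues rarely have the same length. The operator must then decide whether each provider can be given a fixed part of the cache, or whether their data should be coded together.

Sahraei and Gastpar \cite{sg} formalized this question with a server that holds several \emph{libraries}, from each of which every user requests one file. They gave an inner bound based on \emph{memory-sharing}, which serves each library separately from its own segment of the cache. They also gave an outer bound, obtained by concatenating files from different libraries. Their main theorem is that the bounds coincide when all libraries have the same number of files. They conjectured that the bounds coincide in general.

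Our contributions concern libraries with different numbers of files $N_1,\dots,N_L$, and $K$ users.
\begin{itemize}
\item For every $K$, memory-sharing is optimal among all codes, for all file sizes and cache sizes, if any two of the $N_\ell$ are equal or differ by a factor of at least $K^2$ (Theorem \ref{thm:main}). This contains the theorem of \cite{sg}. Like that theorem, it needs no knowledge of the single-library tradeoff, which is unknown in general.
\item For $K\le2$ the conjecture is true for arbitrary $N_\ell$ (Theorem \ref{thm:two}). For every $K\ge3$ it is false (Theorem \ref{thm:false}). In our counterexample memory-sharing is optimal and the concatenation bound is loose, so Theorem \ref{thm:main} cannot be obtained from that bound.
\item For $K\ge5$ and $(N_1,N_2)=(K-1,K)$, with suitable file sizes and cache size, a linear code across the libraries attains the optimal rate, and no memory-sharing strategy with linear placement does (Theorem \ref{thm:gain}). We do not decide whether memory-sharing with nonlinear placement can attain this rate.
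\end{itemize}
Our main tool is a converse that removes one library from an arbitrary code. The removed files are treated as common randomness when they are few, and as private randomness of the server when they are many.

The closest work is \cite{sg}. The multi-level model of \cite{hkd} is related, but there memory-sharing is shown to be optimal only up to a constant factor. For a single library of equal files, the two-user tradeoff was found in \cite{mn} for two files and by Tian \cite{tian} in general. Our two-user converse starts from the successive decoding inequality of Yu, Maddah-Ali and Avestimehr \cite{yma}. It also gives the two-user worst-case tradeoff with equal caches for any number of files of arbitrary sizes; two files were treated, with more general heterogeneity, in \cite{cpw}. Our code across libraries is assembled from the schemes of Chen, Fan and Letaief \cite{cfl} and G\'omez-Vilardeb\'o \cite{gv}, and from the idea of Tian and Chen \cite{tc} of storing generic combinations of a larger cache. The new ingredient is that the division of the cache between the libraries depends on the requests. The use of subspace intersections in converses for linear caching schemes goes back at least to Cao and Xu \cite{cx}, who treated three files and three users.

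Section \ref{sec:example} illustrates how libraries can help one another, and Section \ref{sec:formal} fixes the model. Section \ref{sec:general} contains the achievability and converse bounds, which are combined in Section \ref{sec:optimal}.

\section{Motivating Example}
\label{sec:example}
Take five users. Library 1 has four files of $5$ symbols each, and Library 2 has five files of $30$ symbols each. We will see that every code satisfies $R\ge164-4M$, where the cache size $M$ and the rate $R$ are measured in symbols. Memory-sharing with linear placement cannot stay on this line beyond $M=8.5$.

Now let $M=9$, and suppose the users request five different files from Library 2. Two of them, say users 1 and 2, must request the same file from Library 1. One additional transmission then frees the memory that both of them spend on Library 1, and they can use it for Library 2 instead. The costs are as follows.
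\begin{center}
\begin{tabular}{lccc}
\hline
 & broadcast & \multicolumn{2}{c}{cache used by}\\
 & & users 1, 2 & users 3, 4, 5\\
\hline
Library 1 & 17 & 0 & 1\\
Library 2 & 111 & 9 & 8\\
Total & 128 & 9 & 9\\
\hline
\end{tabular}
\end{center}
The total rate is $128=164-4\cdot 9$. The favored pair is not known in the placement phase, but it need not be: each user stores nine generic combinations of symbols from both libraries, and the broadcast determines what they reveal.

Thus a proof that memory-sharing is optimal has to rule out real interactions between libraries. We will do so when there are at most two users, and when unequal numbers of files are far apart.

\section{Statement of the Problem}
\label{sec:formal}
We use the model of \cite{sg}. Library $\ell\in[L]$ has $N_\ell$ files of $\alpha_\ell F$ bits each, where $\alpha_\ell>0$. All files are independent and uniform. We ignore the rounding of lengths and do not normalize $\sum_\ell\alpha_\ell$. User $k\in[K]$ stores a function $Z_k$ of the files, of at most $MF$ bits. A demand $d$ specifies one file from each library for each user. The server broadcasts a function $X_d$ of the files, of at most $RF$ bits, and user $k$ decodes her files from $(Z_k,X_d)$.

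The pair $(M,R)$ is \emph{achievable} if it lies in the closure of the set of pairs for which the largest error probability, over demands and users, can be made to vanish as $F\to\infty$. The least achievable rate is $R^*(M)$. A code has \emph{linear placement} if the files are vectors over a finite field and every $Z_k$ is a linear function of them. The delivery of such a code may be arbitrary.

Let $R_N(M)$ be the tradeoff for $K$ users and a single library of $N$ files of unit size. Memory-sharing achieves
\[
\Rms(M)=\min_{M_\ell\ge0,\ \sum_\ell M_\ell=M}\ \sum_{\ell}\alpha_\ell R_{N_\ell}(M_\ell/\alpha_\ell).
\]
Let $\Rcat(M)$ be the tradeoff for the single library whose $j$'th file is the concatenation of the $j$'th files of all libraries with $N_\ell\ge j$. This file has size
\begin{equation}
s_j=\sum_{\ell:\,N_\ell\ge j}\alpha_\ell .
\label{eq:sizes}
\end{equation}
Theorems 1--3 of \cite{sg} give
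\begin{equation}
\Rcat(M)\le R^*(M)\le \Rms(M),
\label{eq:sg}
\end{equation}
with equality throughout when all $N_\ell$ are equal. The conjecture of \cite{sg} is that $\Rcat=\Rms$ always.\footnote{In \cite{sg} the sizes $s_j$ are rescaled to have average one. The reduction proving \eqref{eq:sg} requires files, memory and rate to be measured in the same unit, and we state the bound and the conjecture in that form. If only the files were rescaled, the identity would fail trivially for unequal $N_\ell$, already at $K=1$ and $M=0$.}

For $\cL\subseteq[L]$, let $R^*_{\cL}$ be the tradeoff of the network that has only the libraries in $\cL$. For $\lambda>0$ define
\begin{align*}
g_{\cL}(\lambda)&=\min_{M\ge0}\{R^*_{\cL}(M)+\lambda M\},\\
g_N(\lambda)&=\min_{M\ge0}\{R_N(M)+\lambda M\},
\end{align*}
with $g_\emptyset=0$. Each tradeoff is closed, convex, non-increasing and eventually zero, so it is determined by its supporting lines of negative slope. Hence $R^*=\Rms$ at every $M$ if and only if
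\begin{equation}
g_{[L]}(\lambda)=\sum_{\ell}\alpha_\ell\, g_{N_\ell}(\lambda)\quad\text{for all }\lambda>0.
\label{eq:add}
\end{equation}

All entropies are divided by $F$. In converse proofs we assume that joint entropies are invariant under relabeling the users and, for a single library of equal files, under relabeling the files. As in \cite[Proposition 3.1]{tian}, this is arranged by applying all relabeled versions of a code to separate parts of the files. The operation preserves $(M,R)$ and linearity of the placement, and multiplies the error probability by at most a constant. Except in Theorem \ref{thm:remove}, we omit the terms from Fano's inequality, which vanish as $F\to\infty$.

\section{General Results: Achievability and Converse Bounds}
\label{sec:general}

\subsection{Achievability}
Our first result extracts an ordinary code from caches and messages that also depend on extraneous randomness. Its proof uses the standard binning and covering arguments of \cite{ek}. Let $A$ denote all the files of a network, for a fixed $F$, and let $A_{d,k}$ denote those requested by user $k$ under demand $d$.

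\begin{theorem}
\label{thm:extract}
Let $Z_1,\dots,Z_K$ and $\{X_d\}$ be finite random variables, jointly distributed with $A$, such that $H(A_{d,k}|Z_k,X_d)\le\epsilon$ for all $d$ and $k$.

(a) If they are functions of $(A,B)$, where $B$ is finite and independent of $A$, then the following pair is achievable:
\[
M'=\max_k H(Z_k|B),\quad R'=\max_{d,k}H(X_d|Z_k,B)+K\epsilon .
\]

(b) In any case, the following pair is achievable:
\begin{align*}
M'&=\frac1K\Big(\sum_kH(Z_k)-H(Z_{[K]}|A)\Big),\\
R'&=\max_dI(X_d;A,Z_{[K]})+K\epsilon .
\end{align*}
\end{theorem}
\begin{IEEEproof}
Regard files that are $n$ times longer as an i.i.d. sequence $A^n$, and let $n\to\infty$. Every rate below is taken slightly above its stated value.

(a) Give an i.i.d. sequence $B^n$ to all parties. The server can then compute $Z_k^n$ and $X_d^n$. User $k$ stores a random bin index of $Z_k^n$ of rate $H(Z_k|B)$, and recovers $Z_k^n$ by the Slepian--Wolf theorem. The server broadcasts one bin index of $X_d^n$ of rate $\max_kH(X_d|Z_k,B)$, from which every user recovers $X^n_d$. For each $k$ it also broadcasts a bin index of $A_{d,k}^n$ of rate $\epsilon$, from which user $k$ recovers her files. The sum of the error probabilities over the finitely many pairs $(d,k)$ tends to zero. The same therefore holds for some fixed choice of $B^n$ and of the bins.

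(b) Draw independent codebooks, with i.i.d. entries from the respective marginals. The codebook for $Z_k$ has rate $I(Z_k;A,Z_{[k-1]})$, and that for $X_d$ has rate $I(X_d;A,Z_{[K]})$. For $k=1,\dots,K$ in turn, the server finds a codeword $z_k^n$ jointly typical with $(A^n,z^n_{[k-1]})$ and places its index in cache $k$. Given $d$, it finds a codeword $x_d^n$ jointly typical with $(A^n,z^n_{[K]})$ and broadcasts its index. By the covering lemma, with successively larger typicality tolerances, all these searches succeed with probability tending to one.

User $k$ now holds $(z_k^n,x_d^n)$. Her requested sequence is among the sequences jointly typical with this pair. Their number has exponential rate at most $H(A_{d,k}|Z_k,X_d)\le\epsilon$, up to the tolerance. An independent random bin index of rate $\epsilon$ therefore identifies it. We fix the codebooks and bins as in (a).

The cache sizes of this code add up to
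\[
\sum_kI(Z_k;A,Z_{[k-1]})=\sum_kH(Z_k)-H(Z_{[K]}|A).
\]
Applying the $K$ cyclic relabelings of the users to $K$ equal parts of the files equalizes the cache sizes, and the worst-case rate remains at most $R'$.
\end{IEEEproof}

Next we generalize the code of Section \ref{sec:example}. For $K\ge5$ put $q=\lfloor K/2\rfloor+1$ and
\begin{equation}
a=\binom{K-3}{q-1},\quad c=\binom{K-1}{q-1},\quad e=\binom{K-3}{q-2}.
\label{eq:ace}
\end{equation}
Then $a+e=\binom{K-2}{q-1}$ and $(q-1)(a+e)=(K-2)e$.

\begin{theorem}
\label{thm:scheme}
Let $K\ge5$. Suppose Library 1 has $K-1$ files of $Ka$ symbols and Library 2 has $K$ files of $Kc$ symbols, over a sufficiently large field $\mathbb{F}$ of characteristic two. There is a zero-error linear code with caches of $a+c+e$ symbols that broadcasts at most
\begin{equation}
(K-1)^2a+(K-1)(Kc-e)
\label{eq:length}
\end{equation}
symbols for every demand.
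\end{theorem}
\begin{IEEEproof}
We first give user $k$ a \emph{virtual cache} $V_k$, which may be too large, and compress it at the end. The \emph{residue} of a user is the dimension of the span of her virtual cache modulo the span of the broadcast.

\emph{Library 1.} Split file $n$ into blocks $A_n^1,\dots,A_n^K$ of $a$ symbols, and put $\sum_nA_n^k$ in $V_k$. We claim that every demand can be served in each of the following ways.
\begin{itemize}
\item[(A1)] At most $(K-1)^2a$ symbols are sent, and all residues are at most $a$.
\item[(A2)] At most $(K-1)^2a+a$ symbols are sent. Some two users $p,p'$ have residue $0$, and the others have residue at most $a$.
\end{itemize}
If all files are requested, exactly two users $p,p'$ request the same file, say $n_0$. Send every $A_n^k$ such that user $k$ does not request file $n$, and send $A_{n_0}^p-A_{n_0}^{p'}$. These are $(K-1)^2$ blocks. Each user $k$ obtains block $k$ of her file from $V_k$, and the difference completes the files of $p$ and $p'$. This gives (A1). Sending $A_{n_0}^p$ as well gives (A2).

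If some file is not requested, send the requested files in full. This takes at most $K(K-2)a=(K-1)^2a-a$ symbols and gives (A1). Sending also the sums $\sum_nA_n^k$ of any two users gives (A2).

\emph{Library 2.} Label the symbols of file $j$ as $b(j,k,G)$, where $k\in[K]$ and $G$ is a $q$-subset of $[K]$ containing $j$. Following \cite{gv}, put in $V_k$ the sums
\[
v(k,G)=\sum_{j\in G}b(j,k,G)\quad\text{for all $q$-subsets }G.
\]
We claim the following.
\begin{itemize}
\item[(B1)] If some file is not requested, $(K-1)(Kc-e)$ symbols suffice, with all residues at most $c+e$.
\item[(B2)] If all files are requested, then for any two users $p,p'$, $(K-1)(Kc-e)-a$ symbols suffice. The residues are at most $c+e+a$ for $p,p'$ and at most $c+e$ for the others.
\end{itemize}
For (B1), fix an unrequested file $u$ and send nothing from it. Send all symbols of the other files, with the following savings of $e$ symbols per file. For an unrequested file $j\ne u$, omit $e$ symbols $b(j,k,G)$ with $u\in G$; there are $K\binom{K-2}{q-2}\ge e$ of these. For a requested file $j$, choose a family $\mathcal G_j$ of $e$ sets among the $a+e$ sets that contain $j$ but not $u$. For each $G\in\mathcal G_j$, consider the symbols $b(j,k,G)$ with $k$ requesting $j$, and send only their differences from a fixed one of them.

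Let user $k$ request $j$, and let $u\notin G$. Every term of $v(k,G)$ has been sent, except for $b(j,k,G)$ when $G\in\mathcal G_j$. So she obtains these symbols from $V_k$, and the differences complete her file. Only the $c$ sets containing $u$ and the $e$ sets in $\mathcal G_j$ contribute to her residue.

For (B2), relabel the files so that user $k$ requests file $k$. Call $T\subseteq[K]$ \emph{selected} if $|T|=q+1$ and $p,p'\in T$. For each selected $T$ and each $j\in T$, consider the $q$ symbols
\begin{equation}
b(j,k,T\setminus\{k\}),\qquad k\in T\setminus\{j\}.
\label{eq:row}
\end{equation}
Call one of them $\rho_{j,T}$ and send the $q-1$ differences from it. Send also $\sum_{j\in T}\rho_{j,T}$. The $q(q+1)$ symbols associated with $T$ thus cost $q^2$ transmissions, and different sets $T$ involve different symbols. Omit the $Kc$ symbols $b(k,k,G)$, and send all remaining symbols uncoded. There are $a+e$ selected sets, so the length is
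\[
K^2c-Kc-q(a+e)=(K-1)(Kc-e)-a.
\]

If $k\in G$, the only term of $v(k,G)$ not sent uncoded is $b(k,k,G)$, which user $k$ therefore obtains. If $T$ is selected and $k\in T$, then $v(k,T\setminus\{k\})$ and the differences give her $\sum_{j\in T\setminus\{k\}}\rho_{j,T}$. She deduces $\rho_{k,T}$, and hence the symbols \eqref{eq:row} with $j=k$. This completes her file. Every other sum $v(k,G)$ consists of symbols sent uncoded. Her residue is thus at most $c$ plus the number of selected sets containing $k$. That number is $a+e$ for $k\in\{p,p'\}$ and $e$ otherwise.

\emph{The joint code.} If some file of Library 2 is not requested, use (A1) and (B1). Otherwise use (A2), and then (B2) with the pair supplied by (A2). In both cases the length is at most \eqref{eq:length}, and every user has total residue at most $m=a+c+e$.

Let $Z_k$ consist of $m$ independent uniformly random linear combinations of all the symbols in $V_k$. For a fixed demand, they span $V_k$ modulo the broadcast except with probability at most $m/|\mathbb F|$. By the union bound, if $\mathbb F$ is large enough then one choice works for all users and demands. Each user recovers $V_k$ from $Z_k$ and the broadcast, and decodes as above.
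\end{IEEEproof}

\subsection{Converse}
Fix a slope $\lambda$. We show that a library with few files, or with many files, compared with $1/\lambda$ can be split off without loss, whatever the other libraries are.

\begin{theorem}
\label{thm:remove}
Let $\ell\in\cL$, and write $N=N_\ell$, $\alpha=\alpha_\ell$, $\kappa=\min(K,N)$ and $\cL'=\cL\setminus\{\ell\}$.

(i) If $\lambda N\le1$ or $N=1$, then
\[
g_{\cL}(\lambda)=g_{\cL'}(\lambda)+\alpha\min(1,\lambda N).
\]

(ii) If $\lambda N\ge K\kappa$, then
\[
g_{\cL}(\lambda)=g_{\cL'}(\lambda)+\alpha\kappa.
\]
In both cases the last term equals $\alpha g_N(\lambda)$.
\end{theorem}
\begin{IEEEproof}
The upper bounds follow by caching library $\ell$ entirely, or by broadcasting its requested files. The last sentence is the special case $\cL=\{\ell\}$.

For the lower bounds, take a code for $\cL$ with memory $M$ and rate $R$, symmetric in the users. Let $B=(B_1,\dots,B_N)$ be library $\ell$, and let $A$ be all the other files. By Fano's inequality, the entropy of a user's requested files given her cache and the broadcast is at most $\epsilon$, where $\epsilon\to0$ as $F\to\infty$. In each part we fix the requests to library $\ell$, and write $X_d$ for the message sent when the demand for the other libraries is $d$.

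(i) Let $u=I(Z_k;B)\in[0,N\alpha]$, which does not depend on $k$. For each $k$ there is a file $B_{j_k}$ with
\[
H(B_{j_k}|Z_k)\ge\tfrac1NH(B|Z_k)=\alpha-u/N.
\]
Let user $k$ request this file. Then $H(Z_k|B)\le M-u$, and
\begin{align*}
H(X_d|Z_k,B)&\le R-I(X_d;B_{j_k}|Z_k)\\
&\le R-\alpha+u/N+\epsilon .
\end{align*}
Theorem \ref{thm:extract}(a) gives
\[
g_{\cL'}(\lambda)\le R+\lambda M-(\alpha-u/N+\lambda u)+(K+1)\epsilon .
\]
The expression $\alpha-u/N+\lambda u$ is affine in $u$ and takes the values $\alpha$ and $\lambda N\alpha$ at the two ends of $[0,N\alpha]$. It is therefore at least $\alpha\min(1,\lambda N)$.

(ii) Let $D=H(Z_{[K]}|A)$. The caches are functions of $(A,B)$, so $H(B|A,Z_{[K]})=N\alpha-D$. By Han's inequality there is a set $E\subseteq[N]$ of size $\kappa$ with
\[
H(B_E|A,Z_{[K]})\ge\frac{\kappa}{N}(N\alpha-D).
\]
Fix requests that cover $E$. Then $H(B_E|Z_{[K]},X_d)\le K\epsilon$, and so
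\begin{align*}
I(X_d;A,Z_{[K]})&\le R-I(X_d;B_E|A,Z_{[K]})\\
&\le R-\kappa\alpha+\kappa D/N+K\epsilon .
\end{align*}
The memory in Theorem \ref{thm:extract}(b) is at most $M-D/K$. Hence
\[
g_{\cL'}(\lambda)\le R+\lambda M-\kappa\alpha-D\Big(\frac\lambda K-\frac\kappa N\Big)+2K\epsilon .
\]
By assumption $\lambda/K\ge\kappa/N$, so the term containing $D$ can be dropped.

In both parts we let $F\to\infty$ and minimize over $(M,R)$.
\end{IEEEproof}

Our second converse bounds the concatenated network when there are two users.

\begin{theorem}
\label{thm:twoconv}
Let $K=2$. For every $M$ and every integer $n\ge3$,
\begin{equation}
3M+n\Rcat(M)\ge\Gamma_n,
\label{eq:twoconv}
\end{equation}
where $\Gamma_n=\sum_\ell\alpha_\ell\min\{3N_\ell,\ (3N_\ell+n)/2,\ 2n\}$.
\end{theorem}
\begin{IEEEproof}
Let $W_j$ be the concatenated files, of sizes \eqref{eq:sizes}. Append empty files if there are fewer than $n$. Take a code of rate $R$, symmetric in the users, and put $r_j=H(W_j|Z_1)$. The demand $(i,j)$ gives, as in \cite{yma},
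\[
R\ge r_i+H(W_j|Z_1,Z_2,W_i).
\]
Hence $I(Z_1,Z_2;W_j|W_{[j-1]})\ge s_j-R+r_i$ whenever $i<j$. For $i\le p\le n$ it follows that
\begin{align}
M&\ge I(Z_1;W_{[p]})+\tfrac12H(Z_1,Z_2|W_{[p]})\nonumber\\
&\ge\sum_{j\le p}(s_j-r_j)+\frac12\sum_{p<j\le n}(s_j-R+r_i).
\label{eq:split}
\end{align}
Write $n=3m+t$ with $m\ge1$ and $t\in\{0,1,2\}$. Define $r=\max_{j\le m}r_j$, $r'=\max(r,r_{m+1})$ and
\[
S_p=\sum_{j\le p}s_j+\frac12\sum_{p<j\le n}s_j .
\]
Taking $p=m$ and $r_i=r$ in \eqref{eq:split} gives
\begin{equation}
M+\frac{n-m}2R\ge S_m+\frac t2r .
\label{eq:first}
\end{equation}
If $t\ge1$, taking $p=m+1$ and $r_i=r'$ gives
\begin{align}
M+\frac{n-m-1}2R&\ge S_{m+1}-mr+\Big(m-\frac{3-t}2\Big)r'\nonumber\\
&\ge S_{m+1}-\frac{3-t}2r,
\label{eq:second}
\end{align}
because $r'\ge r$ and the coefficient of $r'$ is non-negative. Add $3-t$ times \eqref{eq:first} and $t$ times \eqref{eq:second}. The unknown $r$ cancels, leaving
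\[
3M+nR\ge(3-t)S_m+tS_{m+1}.
\]
By \eqref{eq:sizes}, $S_p=\frac12\sum_\ell\alpha_\ell(\min(N_\ell,p)+\min(N_\ell,n))$. Moreover, every integer $N$ satisfies
\[
(3-t)\min(N,m)+t\min(N,m+1)=\min(3N,n).
\]
So the lower bound is $\frac12\sum_\ell\alpha_\ell(\min(3N_\ell,n)+3\min(N_\ell,n))$, which equals $\Gamma_n$.
\end{IEEEproof}

Our last converse concerns one library with $K$ files of unit size. The line $R=K-1/K-(K-1)M$ is known to be its tradeoff for $1/K\le M\le1/(K-1)$ \cite{gv,krj}. We show that linear placement cannot follow this line any further. For $K=3$ this is also a consequence of \cite{cx}.

\begin{theorem}
\label{thm:linear}
For $K\ge3$ users and $K$ files of unit size, every pair achievable with linear placement satisfies
\[
R\ge K-\frac1K-(K-1)M+\frac1{2K+1}\Big(M-\frac1{K-1}\Big)^+ .
\]
\end{theorem}
\begin{IEEEproof}
Put $\delta=R+(K-1)M-K+1/K$. Take a symmetric code, denote the files by $W_j$, and let $X$ serve the demand $(1,\dots,K)$. A subscript $-S$ means all indices outside $S$.

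By symmetry, $h_i=H(Z_i|Z_{[i-1]},W_{-j})$ depends neither on $j$ nor on the ordering of the users. Also $h_1\ge\dots\ge h_K$ and $\sum_ih_i\le1$, so $h_K\le1/K$. The pair $(X,Z_{-j})$ determines $W_{-j}$, and together with $Z_j$ it determines all files. Therefore
\[
K-h_K\le H(X,Z_{-j})\le R+(K-1)M .
\]
It follows that $h_K\ge1/K-\delta$ and $\delta\ge0$, and hence that
\begin{equation}
h_1\le 1-(K-1)h_K\le 1/K+(K-1)\delta .
\label{eq:h1}
\end{equation}
It also follows that $H(X,Z_{-j})\ge R+(K-1)M-\delta$. Write $z=H(Z_1)$. For $j\ne1$, expanding $H(X,Z_{-j})$ by the chain rule now gives
\begin{equation}
(M-z)+I(Z_1;X)+I(Z_1;Z_{-\{1,j\}}|X)\le\delta .
\label{eq:slack}
\end{equation}

Identify caches and files with spaces of linear forms, and normalize dimensions so that they equal entropies. Let $O_j=Z_1\cap W_{-j}$, which has dimension $z-h_1$. For $j\ne1$, let $O_j'$ be obtained by deleting the terms in $W_1$ from every form in $O_j$. Then $O_j'$ is a function of $(Z_1,W_1)$, and hence of $(X,Z_1)$. It is also a function of $W_{-\{1,j\}}$, and hence of $(X,Z_{-\{1,j\}})$. So \eqref{eq:slack} gives $H(O_j'|X)\le\delta$.

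Let $Y=O_1\cap\sum_{j\ne1}O_j$. Its forms have no terms in $W_1$, so $Y\subseteq Z_1\cap\sum_{j\ne1}O_j'$. Consequently,
\[
\dim Y=I(Y;X)+H(Y|X)\le\delta+(K-1)\delta=K\delta .
\]
The same argument, with user 1 requesting file $i$, shows that $\dim(O_i\cap\sum_{j\ne i}O_j)\le K\delta$ for every $i$. Adding the spaces $O_j$ one at a time, we obtain
\[
z\ge\dim\sum_jO_j\ge K(z-h_1)-(K-1)K\delta .
\]
With \eqref{eq:h1} this gives $z\le1/(K-1)+2K\delta$. Since $M\le z+\delta$ by \eqref{eq:slack}, the theorem follows.
\end{IEEEproof}

\section{Optimality Results}
\label{sec:optimal}

\subsection{Libraries with Equal or Widely Separated Numbers of Files}
We can now prove our main result. It places no restriction on the codes.

\begin{theorem}
\label{thm:main}
Let $K$, $L$ and $\alpha_1,\dots,\alpha_L$ be arbitrary. Suppose that $N_{\ell'}\ge K^2N_\ell$ whenever $1<N_\ell<N_{\ell'}$. Then $R^*(M)=\Rms(M)$ for every $M\ge0$.
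\end{theorem}
\begin{IEEEproof}
Fix $\lambda>0$ and let
\[
\cL_\lambda=\{\ell:\ N_\ell>1,\ 1<\lambda N_\ell<K^2\}.
\]
Every other library satisfies (i) or (ii) of Theorem \ref{thm:remove}. Removing these libraries one at a time gives
\begin{equation}
g_{[L]}(\lambda)=g_{\cL_\lambda}(\lambda)+\sum_{\ell\notin\cL_\lambda}\alpha_\ell\, g_{N_\ell}(\lambda).
\label{eq:window}
\end{equation}
The numbers of files of any two libraries in $\cL_\lambda$ have ratio less than $K^2$, so by assumption they are equal. The equality case of \eqref{eq:sg} gives $g_{\cL_\lambda}(\lambda)=\sum_{\ell\in\cL_\lambda}\alpha_\ell g_{N_\ell}(\lambda)$. This proves \eqref{eq:add}.
\end{IEEEproof}

Identity \eqref{eq:window} holds without any assumption on the $N_\ell$. At a given slope, any gain from coding across libraries therefore comes entirely from libraries whose numbers of files are within a factor $K^2$ of one another.

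\subsection{Libraries with Arbitrary Numbers of Files}
The next two theorems determine for which $K$ the conjectured equality $\Rcat=\Rms$ always holds.

\begin{theorem}
\label{thm:two}
If $K\le2$, then $\Rcat(M)=R^*(M)=\Rms(M)$ for all $N_\ell$, $\alpha_\ell$ and $M$. For $K=2$ the common value is
\[
\max\Big\{0,\ \sum_\ell\alpha_\ell\min(N_\ell,2)-2M,\ \max_{n}\frac{\Gamma_n-3M}{n}\Big\},
\]
where $n$ ranges over the integers from $3$ to $3\max_\ell N_\ell$.
\end{theorem}
\begin{IEEEproof}
Let $K=2$. By \cite{mn} and \cite[Theorem 4.5]{tian}, $R_N$ is piecewise linear. The absolute values of its non-zero slopes are $1$ for $N=1$; $2$, $1$ and $1/2$ for $N=2$; and $3/N$ and $1/N$ for $N\ge3$. Hence $\Rms$ is piecewise linear, and each of its non-zero slopes is $-2$ or $-3/n$ with $3\le n\le3\max_\ell N_\ell$. By \eqref{eq:sg}, it suffices to show that the supporting lines of $\Rms$ with these slopes are lower bounds on $\Rcat$.

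A library of $N$ unit files achieves $(N,0)$, $(N/2,1/2)$ and $(0,\min(N,2))$ \cite{mn}. Choosing the best of these pairs for each library, memory-sharing achieves a pair with $3M+nR\le\Gamma_n$. This matches \eqref{eq:twoconv}. Choosing the last pair for every library gives $2M+R=\sum_\ell\alpha_\ell\min(N_\ell,2)$. This matches the cut-set bound $2M+\Rcat(M)\ge s_1+s_2$. Both the equality and the formula follow.

For $K=1$ we have $R_N(M)=(1-M/N)^+$, so the non-zero slopes of $\Rms$ are of the form $-1/n$. The cut-set bound gives
\[
M+n\Rcat(M)\ge\sum_{j\le n}s_j=\sum_\ell\alpha_\ell\min(N_\ell,n).
\]
It is met by caching exactly the libraries with $N_\ell\le n$.
\end{IEEEproof}

Every finite non-increasing sequence of file sizes has the form \eqref{eq:sizes}. So Theorem \ref{thm:two} also gives the two-user tradeoff of a single library with arbitrary file sizes.

\begin{theorem}
\label{thm:false}
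Let $K\ge3$, $(N_1,N_2)=(2,2K^2)$ and $(\alpha_1,\alpha_2)=(2/5,3/5)$. At $M=2/5$,
\[
\Rms(M)=R^*(M)\ge\Rcat(M)+\tfrac1{15}.
\]
\end{theorem}
\begin{IEEEproof}
The equality is Theorem \ref{thm:main}. Two unit files and three users require $3M+3R\ge5$ \cite[Proposition 4.8]{tian}, and additional users cannot help. Thus $g_2(1)\ge5/3$. Theorem \ref{thm:remove}(ii) with $\lambda=1$ now gives
\[
R^*(\alpha_1)\ge K\alpha_2+\tfrac53\alpha_1-\alpha_1=K\alpha_2+\tfrac23\alpha_1 .
\]

For the concatenated network we use an MDS-coded placement, as in caching with offline users \cite{mt}. Split the two files of Library 1 into halves $A_i',A_i''$ over a field with distinct elements $\theta_1,\dots,\theta_K$. User $k$ stores $A_i'+\theta_kA_i''$ for $i=1,2$, which takes memory $\alpha_1$. The requested parts of Library 2 are always sent uncoded.

Suppose that the $K$ requests are distinct. If users $p$ and $p'$ request the concatenated files $1$ and $2$ respectively, send
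\[
(A_1'+\theta_{p'}A_1'')+(A_2'+\theta_pA_2'').
\]
Each of them cancels one bracket and obtains a second independent combination of her two halves. If only one file $i\in\{1,2\}$ is requested, send $A_i''$. No other user needs anything from Library 1, so the rate is at most $K\alpha_2+\alpha_1/2$.

If the requests are not distinct, send all of Library 1. The rate is then at most $(K-1)\alpha_2+2\alpha_1=K\alpha_2+\alpha_1/2$. The gap is therefore at least $\alpha_1/6=1/15$.
\end{IEEEproof}

\subsection{Libraries with Nearly Equal Numbers of Files}
We finally return to the example of Section \ref{sec:example}. For $K\ge5$, the parameters in \eqref{eq:ace} satisfy $a/c<1/4$ and
\[
\eta:=\frac ec=\frac{\lfloor(K-1)^2/4\rfloor}{(K-1)(K-2)}>\frac14\ge\frac1{K-1}.
\]

\begin{theorem}
\label{thm:gain}
Let $K\ge5$, $(N_1,N_2)=(K-1,K)$ and $\alpha_1/\alpha_2\ge a/c$. Define
\begin{align*}
M_0&=\big(\alpha_1+(1+\eta)\alpha_2\big)/K,\\
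R_0&=(K-1)\alpha_1+(K-1/K)\alpha_2-(K-1)M_0 .
\end{align*}
Then $R^*(M_0)=R_0$, and this rate is achievable by linear codes. At memory $M_0$, every memory-sharing strategy that uses linear placement for Library 2 has rate at least
\[
R_0+\frac{\alpha_2}{K(2K+1)}\Big(\eta-\frac1{K-1}\Big)>R_0 .
\]
\end{theorem}
\begin{IEEEproof}
When $\alpha_1/\alpha_2=a/c$, the pair $(M_0,R_0)$ is the pair of Theorem \ref{thm:scheme} after rescaling. Any excess length of the files of Library 1 is served separately by (A1), with the virtual cache stored in full. This is the scheme of \cite{cfl}. Per unit length it uses memory $1/K$ and rate $(K-1)^2/K$, which are the coefficients of $\alpha_1$ in $M_0$ and $R_0$.

For the converse, denote the libraries by $A$ and $B$. Let each user $k<K$ request $(A_k,B_k)$, let user $K$ request $(A_1,B_K)$, and let $X$ be the message. For a code symmetric in the users,
\begin{align*}
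H(A,B|X,Z_{[K-1]})&\le H(Z_K|Z_{[K-1]},A,B_{[K-1]})\\
&\le\tfrac1KH(Z_{[K]}|A,B_{[K-1]})\le\alpha_2/K .
\end{align*}
Hence $(K-1)M+R\ge(K-1)\alpha_1+(K-1/K)\alpha_2$, and so $R^*(M_0)\ge R_0$.

Now consider memory-sharing, where library $i$ has memory $M^{(i)}$ and rate $R^{(i)}$, and $M^{(1)}+M^{(2)}=M_0$. For $N$ unit files with $\lceil(K+1)/2\rceil\le N\le K$, every code satisfies $(N-1)M+R\ge N-1/K$ \cite[Theorem 1]{krj}. It also satisfies the cut-set bound $NM+R\ge N$. With $N=K-1$ these give
\[
R^{(1)}\ge(K-1)(\alpha_1-M^{(1)})+\big(M^{(1)}-\alpha_1/K\big)^+ .
\]
For Library 2, Theorem \ref{thm:linear} gives
\begin{align*}
R^{(2)}\ge{}&(K-1/K)\alpha_2-(K-1)M^{(2)}\\
&+\frac1{2K+1}\Big(M^{(2)}-\frac{\alpha_2}{K-1}\Big)^+ .
\end{align*}
Adding the two bounds, we obtain
\[
R^{(1)}+R^{(2)}\ge R_0+\frac1{2K+1}\Big(M_0-\frac{\alpha_1}K-\frac{\alpha_2}{K-1}\Big),
\]
which is the claimed bound.
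\end{IEEEproof}

Theorem \ref{thm:gain} does not prove that $R^*<\Rms$, because $\Rms$ allows nonlinear placement. It does show, for each $K\ge5$, that at least one of two things is true. Either memory-sharing is suboptimal for these two libraries, or nonlinear placement strictly outperforms linear placement in the single-library problem with $K$ files and $K$ users.

\section{Conclusion}
Equal numbers of files are not necessary for memory-sharing to be optimal. It is optimal for arbitrary libraries when there are at most two users, and for any number of users when unequal numbers of files differ by a factor of at least $K^2$. The concatenation bound, in contrast, is always tight only for $K\le2$. For $K\ge5$, coding across two libraries that differ by a single file can outperform all memory-sharing strategies with linear placement. It remains open whether such a gain persists against nonlinear single-library codes, and how far the factor $K^2$ can be reduced.

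\end{document}
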